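# Functions of Few Variables from Arbitrary Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f\in C([0,1]^N)$ be within uniform distance $\epsilon$ of a function of $\ell$ unknown coordinates that lies in the unit ball of $C^s$. The bounds of DeVore, Petrova and Wojtaszczyk for recovering $f$ to accuracy $L^{-s}+\kappa\epsilon$ from point values contain the product $L^\ell\ln N$. We ask how much can be saved if arbitrary linear measurements are allowed. For fixed $\ell,s$ and large $L,N$, we prove that every deterministic nonadaptive algorithm with this uniform error needs at least $cL^\ell\ln N/(\kappa\ln L)$ measurements. This order is attained when $\kappa$ exceeds a constant and $\min\{L^\ell,\ln N\}\ge\kappa L^\theta$ for a fixed $\theta>0$. For the error in $L_p$ and $\kappa$ above a constant, the nonadaptive complexity is $L^\ell+(1+L^\beta/\kappa)\ln N$, with $\beta=s\ell(1-1/p)/(s+\ell/p)$, up to factors polylogarithmic in $L$ and $\kappa$. For $\ell\ge2$ we also give a lower bound for deterministic adaptive algorithms.

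**Keywords** High dimension · Significant variables · Linear information · Instance optimality

**Mathematics Subject Classification** 41A46 · 41A63 · 68Q17

## 1 Introduction

A function of many variables can be recovered from few data if it is close to a function of only a few of them. When these variables are unknown, the data must both locate them and resolve the function. This paper studies whether the costs of the two tasks add or multiply.

Let $\Omega:=[0,1]^N$ and $\Omega_0:=[0,1]^\ell$. We write $\|\cdot\|$ for the uniform norm and $\|\cdot\|_p$ for the norm of $L_p(\Omega)$, $1\le p\le\infty$. For $s>0$, let $U$ consist of all functions $g(x_{j_1},\dots,x_{j_\ell})$ with distinct indices and $\|g\|_{C^s(\Omega_0)}\le1$. Put $\epsilon(f):=\min_{g\in U}\|f-g\|$. We consider deterministic algorithms whose output $\hat f$ satisfies

$$\|f-\hat f\|_p\le L^{-s}+\kappa\,\epsilon(f)\qquad\text{for all }f\in C(\Omega).\tag{1.1}$$

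DeVore, Petrova and Wojtaszczyk [10, Theorem 4.5] obtain (1.1), with $p=\infty$ and bounded $\kappa$, from $O(L^\ell\ln N+\ln^2N)$ adaptive point values. Wojtaszczyk [14] showed that nonadaptive algorithms can match the adaptive counts of [10].

There are reasons to hope that better questions would turn the product $L^\ell\ln N$ into a sum. The Kolmogorov entropy of $U$ at accuracy $L^{-s}$ is $O(L^\ell+\ln N)$. Compressed sensing for unions of subspaces has the same additive cost [2]. If $\epsilon(f)=0$, then $O(L^\ell)$ linear measurements suffice for every $N$, as we recall in Sect. 2. We shall show that the tolerance term in (1.1) forces a product.

A *measurement* is any continuous linear functional on $C(\Omega)$. Let $m_p(L,N,\kappa)$ be the least number of measurements, fixed in advance, from which some decoder achieves (1.1). Let $m_p^{\rm ad}(L,N,\kappa)$ be the corresponding number for adaptive measurements. Define

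$$\beta_d:=\frac{sd(1-1/p)}{s+d/p},$$

so that $\beta_d=d$ when $p=\infty$. The constants $L_0,\kappa_0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\ell,s,p$. We assume throughout that $N\ge16\ell$ and $L\ge L_0$.

**Theorem 1.1** *For every $\kappa\ge1$,*

$$m_p(L,N,\kappa)\gtrsim L^\ell+\frac{L^{\beta_\ell}\ln N}{\kappa\ln L}+\frac{\ln N}{\ln(\kappa L)}.$$

*If $\ell\ge2$, the same bound holds for $m_p^{\rm ad}(L,N,\kappa)$ with $\beta_{\ell-1}$ in place of $\beta_\ell$.*

**Theorem 1.2** *Let $\kappa_0\le\kappa\le L^\ell$ and $X:=\min\{L^\ell,\ln N\}/\kappa$. Then*

$$m_\infty(L,N,\kappa)\lesssim L^\ell\Big(1+\frac{\ln N}{\kappa\ln(2+X)}\Big),$$

*with measurements that each combine $O(\kappa)$ point values. In particular, if $X\ge L^\theta$ with $\theta>0$, then*

$$m_\infty(L,N,\kappa)\asymp\frac{L^\ell\ln N}{\kappa\ln L},$$

*where the constants also depend on $\theta$.*

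**Theorem 1.3** *For $1\le p\le\infty$ and $\kappa\ge\kappa_0$,*

$$m_p(L,N,\kappa)\lesssim\Big(L^\ell+\frac{L^{\beta_\ell}\ln N}{\kappa}+\ln N\Big)\ln^3L.$$

Some special cases show what these bounds mean. In the first three, $p=\infty$.

- For fixed $\kappa\ge\kappa_0$, nonadaptive linear measurements can improve on $L^\ell\ln N$ by at most a factor of order $\ln L$. If $\ln N\ge L^\theta$, point values already attain the optimal order.
- If $\ln N\le L^\ell$, the factor $\ln N$ can be moved from the cost to the error: $O(L^\ell)$ nonadaptive measurements give $\kappa\lesssim\ln N$. At this cost, $\kappa\gtrsim\ln N/\ln L$ is unavoidable.
- For $\ell=1$ and bounded $\kappa$, the adaptive algorithm of [10, Sect. 3.2] uses $O(L+\ln N)$ point values. Without adaptation, order $L\ln N/\ln L$ linear measurements are necessary.
- For $p<\infty$, fixed $\kappa\ge\kappa_0$ and $\ln N\ge L^\ell$, nonadaptive linear measurements beat nonadaptive point values by a power of $L$; see (4.2).

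Section 2 collects elementary facts. Section 3 contains the main inequality, which is easiest to see for one variable. Section 4 proves the three theorems, using two families of measurements that are constructed in Sect. 5.

For point queries, lower bounds of product form come from counting; see Bshouty and Costa [4], whose Boolean test functions ours resemble. Counting works because a point meets at most one of several disjoint bumps. A linear measurement can meet all of them, and we know of no earlier product bound for this problem that allows such measurements. We replace counting by a Gaussian packing argument built from results of Lewis [12], Barthe [1] and Vitale [13]. Its closest precursors are the entropy estimates of Bourgain, Lindenstrauss and Milman [3], which carry a logarithm of the dimension. That logarithm has to be avoided to obtain the exact order in $N$. Estimates such as (1.1) are called instance optimal in [7], and [11] surveys the comparison of point values with linear information.

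We count measurements only and do not address running time or randomized algorithms. We do not prove a matching upper bound in the adaptive case.

## 2 Elementary Facts about Sampling and Decoding

Put $r:=\lceil s\rceil$. The $C^s$ norm is the maximum of the uniform norms of the derivatives of order less than $r$ and the ${\rm Lip}(s-r+1)$ seminorms of those of order $r-1$. The set $U$ is compact in $C(\Omega)$.

For $q>r$, let $Q:=\{0,1/(q-1),\dots,1\}$. A *box of side $t$* is a product $I\subset Q^\ell$ of $\ell$ runs of $t$ consecutive points. We write $\langle w\rangle_I$ for the mean of $|w|$ on $I$, and $\|w\|_{p,Q}$ for the $L_p$ norm with respect to the uniform probability on $Q^\ell$.

**Lemma 2.1** *Let $\|w\|_{C^s(\Omega_0)}\le2$. If $z$ is in the convex hull of a box $I$ of side $t>r$, then*

$$|w(z)|\lesssim\langle w\rangle_I+(t/q)^s.$$

*Consequently, $\|w\|_{L_p(\Omega_0)}\lesssim\|w\|_{p,Q}+q^{-s}$.*

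*Proof* On the hull of $I$, the function $w$ is within $O((t/q)^s)$ of a Taylor polynomial of degree less than $r$. For such polynomials, the maximum on the hull is bounded by a constant times the mean modulus on $I$. For each $t$ this is an equivalence of norms. The constant stays bounded as $t\to\infty$ because, after rescaling, the means are Riemann sums.

For the second claim, cover $\Omega_0$ by hulls of boxes of side $r+1$, with bounded overlap. □

For $W\subset\{1,\dots,N\}$, let $x_W$ be the restriction of $x$ to $W$, and let $x^W$ be $x$ with the coordinates outside $W$ set to zero. The letters $S,T$ always denote sets of $\ell$ indices. Let $V_{S,T}$ be the space of functions $v_1(x_S)+v_2(x_T)$ on the product set under discussion. Every $v\in V_{S,T}$ satisfies

$$v(x)=v(x^S)+v(x^T)-v(x^{S\cap T}).$$

Each of the three terms depends on at most $\ell$ coordinates. By ordering these coordinates and adding dummy variables, we regard the terms as functions $w_1,w_2,w_3$ of $\ell$ variables, and call them the *traces* of $v$. If $v\in U-U$, then $v$ lies in some $V_{S,T}$, its traces have $C^s$ norm at most $2$, and

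$$\|v\|_p\le\sum_{i=1}^3\|w_i\|_{L_p(\Omega_0)}.\tag{2.1}$$

All our algorithms use the same decoder. Let $\Phi=(\lambda_1,\dots,\lambda_m)$ consist of functionals of norm at most one. Choose $\hat f\in U$ to minimize $|\Phi(f-\hat f)|_\infty$. If $g\in U$ is nearest to $f$ and $v:=g-\hat f$, then

$$|\Phi v|_\infty\le2\epsilon(f),\qquad\|f-\hat f\|_p\le\epsilon(f)+\|v\|_p.\tag{2.2}$$

For example, on $Q^N$ each $V_{S,T}$ has dimension at most $2q^\ell$. Hence $2q^\ell$ generic combinations of values on $Q^N$ are injective on all these spaces. If $\epsilon(f)=0$, then $v$ vanishes on $Q^N$, and the error is $O(q^{-s})$ whatever the value of $N$.

For lower bounds we use the seminorm

$$\|v\|_\Phi:=\inf\{\|\eta\|:\eta\in C(\Omega),\ \Phi\eta=\Phi v\}$$

and the following form of the null space property of [7].

**Lemma 2.2** *Suppose that an algorithm satisfies (1.1) with $\kappa\ge1$. If it is nonadaptive and uses $\Phi$, then*

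$$\|v\|_p\le2L^{-s}+2\kappa\|v\|_\Phi\tag{2.3}$$

*for all $v\in U-U$. If it is adaptive and $\Phi$ lists the functionals it uses on the zero function, then (2.3) holds for all $v\in U$.*

*Proof* Write $v=g_1-g_2$ with $g_1,g_2\in U$, taking $g_2=0$ in the adaptive case. If $\Phi\eta=\Phi v$, then $g_1-\eta$ and $g_2$ produce the same answers, and therefore the same output. Since $\epsilon(g_1-\eta)\le\|\eta\|$, two applications of (1.1) give $\|v\|_p\le2L^{-s}+(\kappa+1)\|\eta\|$. □

## 3 Locating a Single Variable

Suppose that $f$ is a narrow bump in one coordinate $x_j$, placed at one of $M$ disjoint positions. Measurements fixed in advance must reveal $j$ at every position. We record this requirement in a form that will also serve for general $\ell$.

**Separation Property** Let $n\ge2$, $M\ge4$ and $D\ge1$. There are continuous functions $\phi_{j,a}:\Omega\to[0,1]$, $1\le j\le n$, $1\le a\le M$, such that:

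- (i) for each $j$, the functions $\phi_{j,1},\dots,\phi_{j,M}$ have disjoint supports;
- (ii) $\|\phi_{j,a}-\phi_{j',a}\|_\Phi\ge1/D$ for every $a$ and all $j\ne j'$.

Let $\mu$ be any measure of total mass $m$. For each $j$, at least half of the $M$ supports have measure at most $2m/M$. Hence there is an $a$ such that

$$\mu(\operatorname{supp}\phi_{j,a})\le2m/M\quad\text{for at least }n/2\text{ indices }j.\tag{3.1}$$

### 3.1 Point Values

Suppose that $\Phi$ consists of $m$ point values and has the Separation Property. Apply (3.1) to the counting measure of the points. We obtain at least $n/2$ vectors $\Phi\phi_{j,a}\in[0,1]^m$, each with at most $2m/M$ nonzero entries. By (ii), they remain distinct after rounding down to multiples of $1/D$. Counting the rounded vectors gives

$$\ln(n/2)\le\frac{2m}{M}\ln(eMD).\tag{3.2}$$

### 3.2 Arbitrary Measurements

For general $\Phi$ these vectors need not be sparse in any basis. Nevertheless, the factor $m/M$ survives.

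**Theorem 3.1** *If $\Phi:C(\Omega)\to\mathbb R^m$ is continuous, linear and has the Separation Property, then*

$$\ln(n/2)\le\frac{24\,mD\ln M}{M}\qquad\text{and}\qquad\ln n\le m\ln(1+2D).$$

We may discard dependent functionals and so assume that $\Phi$ is onto. Multiplying $\Phi$ by an invertible matrix does not change $\|\cdot\|_\Phi$. The first lemma, which is Lewis's change of density [12], provides the measure that replaces the counting measure.

**Lemma 3.2** *After multiplication by an invertible matrix, $\Phi$ has the form*

$$\Phi f=\int_\Omega fu\,d\mu,\qquad\int_\Omega uu^\top d\mu={\rm Id},\tag{3.3}$$

*where $\mu$ is a positive measure of mass $m$ and $u$ takes values in the Euclidean unit sphere.*

*Proof* By the Riesz theorem, $\Phi f=\int fy\,d\nu$ with $\nu$ positive and $|y|=1$. Since $\Phi$ is onto, $A\mapsto\int|Ay|\,d\nu$ is a norm on matrices. Let $A$ maximize the determinant on the ball of radius $m$. Put $u:=Ay/|Ay|$ and $d\mu:=|Ay|\,d\nu$.

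Then $A\Phi f=\int fu\,d\mu$ and $\mu(\Omega)=m$. The function $E\mapsto\ln\det E-m\ln\int|Eu|\,d\mu$ has a local maximum at ${\rm Id}$. Its gradient there is ${\rm Id}-\int uu^\top d\mu$, which must vanish. □

Assume (3.3), and let $Z$ be the closure of the image under $\Phi$ of the unit ball of $C(\Omega)$. It is a symmetric convex body, and $\|f\|_\Phi$ is the norm of $\Phi f$ for the unit ball $Z$. The support function of $Z$ is $\xi\mapsto\int|\langle\xi,u\rangle|\,d\mu$. Thus $Z$ contains $\int fu\,d\mu$ for every measurable $f$ with $|f|\le1$.

Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$, with density $\varphi_m$. The next lemma is a case of Barthe's reverse Brascamp–Lieb inequality [1]. We include the transport proof for this case.

**Lemma 3.3** *For every $t>0$, we have $\gamma_m(tZ)\ge\gamma_1([-t,t])^m$.*

*Proof* We first verify the Ball–Barthe determinant inequality

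$$\ln\det A\ge\int\ln k\,d\mu,\qquad A:=\int k\,uu^\top d\mu,\tag{3.4}$$

for positive functions $k$ bounded away from $0$ and $\infty$. We have $\int k\langle A^{-1}u,u\rangle\,d\mu=m$, so the inequality $\ln x\le x-1$ gives

$$\int\ln k\,d\mu\le-\int\ln\langle A^{-1}u,u\rangle\,d\mu.$$

By concavity of the logarithm, the right side is at most $\int\langle(\ln A)u,u\rangle\,d\mu=\ln\det A$. This proves (3.4).

Put $c:=\gamma_1([-t,t])$. Let $\tau:\mathbb R\to(-t,t)$ be the increasing bijection with $\varphi_1(\tau)\tau'=c\varphi_1$, and define

$$\Psi(\xi):=\int\tau(\langle\xi,u\rangle)\,u\,d\mu\in tZ.$$

The derivative $\Psi'(\xi)=\int\tau'(\langle\xi,u\rangle)uu^\top d\mu$ is positive definite, so $\Psi$ is injective. By (3.3) and the Cauchy–Schwarz inequality, $|\Psi(\xi)|^2\le\int\tau(\langle\xi,u\rangle)^2d\mu$. Now (3.4) yields

$$\ln\det\Psi'(\xi)\ge m\ln c-\tfrac12|\xi|^2+\tfrac12|\Psi(\xi)|^2.$$

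That is, $\varphi_m(\Psi)\det\Psi'\ge c^m\varphi_m$. Integration over $\mathbb R^m$ finishes the proof. □

We also use the following inequality of Vitale [13]. If $G$ has law $\gamma_m$, then for any finite family of vectors $y_j\in\mathbb R^m$,

$$\mathbb E\exp\Big(\max_j\big(\langle y_j,G\rangle-\tfrac12|y_j|^2\big)\Big)\le\exp\Big(\mathbb E\max_j\langle y_j,G\rangle\Big).\tag{3.5}$$

*Proof of Theorem 3.1* The $n$ sets $\Phi\phi_{j,1}+Z/(2D)$ have disjoint interiors and lie in $(1+1/(2D))Z$. Comparing volumes gives the second inequality.

For the first, fix $a$ as in (3.1), for the measure of Lemma 3.2, and keep only the indices $j$ occurring there. Put

$$\alpha:=2/M,\qquad t:=\sqrt{2\ln(1/\alpha)}\ge1,\qquad y_j:=2Dt\,\Phi\phi_{j,a}.$$

The sets $y_j+tZ$ have disjoint interiors. Therefore

$$\frac n2\,\gamma_m(tZ)\le\sum_j\int_{y_j+tZ}\varphi_m(\xi-y_j)\,d\xi\le\int_{\mathbb R^m}\max_j\varphi_m(\xi-y_j)\,d\xi.$$

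The last integral is the left side of (3.5).

To bound the right side of (3.5), we use $0\le\phi_{j,a}\le1$ and (3.1):

$$\langle\Phi\phi_{j,a},G\rangle=\int\phi_{j,a}\langle u,G\rangle\,d\mu\le t\alpha m+\int(\langle u,G\rangle-t)_+\,d\mu.$$

This bound does not depend on $j$. Each $\langle u,G\rangle$ is standard normal, so $\mathbb E(\langle u,G\rangle-t)_+\le e^{-t^2/2}=\alpha$. Hence

$$\mathbb E\max_j\langle y_j,G\rangle\le2Dt(t+1)\alpha m\le4Dt^2\alpha m.$$

Finally, $\gamma_1([-t,t])\ge1-\alpha\ge e^{-2\alpha}$, so Lemma 3.3 gives $\gamma_m(tZ)\ge e^{-2\alpha m}$. Altogether,

$$\ln(n/2)\le(4Dt^2+2)\alpha m\le6Dt^2\alpha m\le\frac{24\,mD\ln M}{M}.\qquad\square$$

## 4 Functions of $\ell$ Variables

### 4.1 Lower Bounds

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. For integers $K\ge4$ and $1\le d\le\ell$, put

$$\psi_a(z):=\prod_{i=1}^d\psi(Kz_i-a_i),\qquad a\in\{0,\dots,K-1\}^d.$$

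Let $H:=c_1K^{-s}$. Since the supports are disjoint, we can fix $c_1>0$ so that $H\sum_a\xi_a\psi_a$ has $C^s$ norm at most $1/2$ whenever all $|\xi_a|\le1$.

*Proof of Theorem 1.1* Take $\Phi$ as in Lemma 2.2, with $m$ functionals.

First let $d=\ell$ and $K:=\lfloor c_2L\rfloor$, and regard the $\psi_a$ as functions of $x_1,\dots,x_\ell$. Suppose that $m\le K^\ell/2$. An extreme point of

$$\Big\{\xi\in[-1,1]^{K^\ell}:\Phi\sum_a\xi_a\psi_a=0\Big\}$$

has at least $K^\ell/2$ entries equal to $\pm1$. The corresponding $v:=H\sum\xi_a\psi_a\in U$ has $\|v\|_\Phi=0$ and $\|v\|_p\ge2^{-\ell-1}H$. For small $c_2$ this contradicts (2.3). Thus $m\gtrsim L^\ell$.

Next let $d:=\ell$ in the nonadaptive case and $d:=\ell-1$ in the adaptive case. Take $K:=\lfloor c_3L^{s/(s+d/p)}\rfloor$ and

$$\phi_{j,a}(x):=\psi_a(x_1,\dots,x_{d-1},x_j),\qquad d\le j\le N.$$

For $j\ne j'$, the function $v:=H(\phi_{j,a}-\phi_{j',a})$ belongs to $U-U$. In the adaptive case it depends on only $\ell$ variables and belongs to $U$. So (2.3) applies in both cases.

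The function $v$ equals $H$ on a set of measure at least $(2K)^{-d}(1-1/K)$. For small $c_3$ this gives

$$\|v\|_p\ge2^{-d-1}HK^{-d/p}\ge4L^{-s}.$$

By (2.3), $\|v\|_p\le4\kappa\|v\|_\Phi$. Hence the Separation Property holds with

$$n=N-d+1\ge N/2,\qquad M=K^d,\qquad D=2^{d+3}\kappa K^{d/p}.\tag{4.1}$$

Here $L_0$ is taken large enough that both choices of $K$ are at least $4$. We have $\ln(n/2)\ge\frac12\ln N$ and $M/D\asymp L^{\beta_d}/\kappa$. Also $\ln M\lesssim\ln L$ and $\ln(1+2D)\lesssim\ln(\kappa L)$. Theorem 3.1 now gives the other two terms. □

If the measurements are nonadaptive point values, we can insert (4.1) into (3.2) instead. This gives

$$m\gtrsim L^{s\ell/(s+\ell/p)}\frac{\ln N}{\ln(\kappa L)}.\tag{4.2}$$

For $p<\infty$, the exponent in (4.2) is strictly larger than $\beta_\ell$.

### 4.2 An Algorithm for the Uniform Norm

We use the following measurements, which are constructed in Sect. 5.1. Put $b_0:=6^{6\ell}$.

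**Proposition 4.1** *Let $P$ be prime, let $F\subset[0,1]$ be nonempty with at most $P$ elements, and let $b$ be an integer with $b_0\le b\le P^\ell$. There is a list $\Phi$ of $O(b(P^\ell+\ln N/\ln b))$ functionals of norm at most one such that*

$$\max_{F^N}|v|\le18\,\frac{P^\ell}{b}\,|\Phi v|_\infty\qquad\text{for all }S,T\text{ and }v\in V_{S,T}.$$

*Each functional combines at most $3P^\ell/b$ values at points of $F^N$.*

*Proof of Theorem 1.2* Let $b,t,q$ be integers with $b_0\le b\le t^\ell\le q^\ell$. Split $Q$ into $\lceil q/t\rceil$ groups of at most $t$ points, and fix a prime $P$ between $\ell t+1$ and $2(\ell t+1)$. For each $\ell$-tuple of groups, apply Proposition 4.1 to the set $F$ consisting of these groups and $0$. The combined list $\Phi$ has length

$$m\lesssim q^\ell\Big(b+\frac{b}{t^\ell}\cdot\frac{\ln N}{\ln b}\Big).\tag{4.3}$$

Every point of $Q^N$ with at most $\ell$ nonzero coordinates lies in one of the sets $F^N$. Hence the traces of any $v\in U-U$ are $O((t^\ell/b)|\Phi v|_\infty)$ on $Q^\ell$. Lemma 2.1, (2.1) and (2.2) give, for some $c\ge1$,

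$$\|f-\hat f\|\le cq^{-s}+c\,\frac{t^\ell}{b}\,\epsilon(f).$$

Choose $q\asymp L$ with $cq^{-s}\le L^{-s}$ and $q^\ell\ge(b_0+1)L^\ell$. Then set

$$b:=b_0+\lfloor\sqrt X\rfloor,\qquad t:=\lfloor(\kappa b/c)^{1/\ell}\rfloor.$$

If $\kappa\ge2^\ell c$, then $t^\ell\ge b$ and $t^\ell\asymp\kappa b$. Since $\kappa\le L^\ell$, we also have $t^\ell\le\kappa b\le(b_0+1)L^\ell\le q^\ell$. The parameters are therefore admissible, (1.1) holds, and each functional uses $O(\kappa)$ points.

Finally, $\ln b\asymp\ln(2+X)$ and $b\lesssim1+X/\ln(2+X)$. Since $X\le(\ln N)/\kappa$, the upper bound follows from (4.3). When $X\ge L^\theta$, it matches Theorem 1.1. □

### 4.3 An Algorithm for $L_p$

Now let $q$ be a power of two. Repeated halving of $Q^\ell$ in all coordinates produces a tree of *dyadic boxes* whose leaves are single points. Write $|I|:=\#I/q^\ell$. In Sect. 5.2 we construct measurements that control the means over all dyadic boxes outside a family of small total measure.

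**Proposition 4.2** *Let $B\ge1$. There is a list $\Phi$ of $O((q^\ell\ln q+B\ln N)\ln^2q)$ functionals of norm at most one with the following property. For each $S,T$, the dyadic boxes can be labeled good or bad so that $\sum_{I\ {\rm bad}}|I|<1/B$ and*

$$\langle w\rangle_I\lesssim\ln(2\#I)\,|\Phi v|_\infty$$

*for every good $I$ and every trace $w$ of every $v\in V_{S,T}$.*

*Proof of Theorem 1.3* Let $w$ be a trace of $v\in U-U$, and put $\delta:=|\Phi v|_\infty$. At good leaves, $|w|\lesssim\delta$.

We treat the bad leaves by a Calderón–Zygmund stopping argument. The root has measure one, so it is good. Each bad leaf therefore lies in a bad box $I$ whose parent $I'$ is good. Summing over all such boxes gives

$$\sigma:=q^{-\ell}\sum_{\{z\}\ {\rm bad}}|w(z)|\le\sum_I2^\ell|I|\,\langle w\rangle_{I'}\lesssim\frac{\delta\ln q}{B}.$$

Put $\rho:=q^{-s/(s+\ell/p)}\in[1/q,1]$. Lemma 2.1, with boxes of side $\max\{r+1,\lceil q\rho\rceil\}$, shows that

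$$\|w\|\lesssim\delta+\sigma\rho^{-\ell}+\rho^s.$$

The contribution of the bad leaves to $\|w\|_{p,Q}$ is at most

$$\sigma^{1/p}\|w\|^{1-1/p}\le\sigma\rho^{-\ell(1-1/p)}+\rho^{\ell/p}\|w\|\lesssim\sigma q^{\beta_\ell}+\delta+q^{-s},$$

where the first step is the weighted arithmetic–geometric mean inequality. By Lemma 2.1, (2.1) and (2.2),

$$\|f-\hat f\|_p\le cq^{-s}+c\Big(1+\frac{q^{\beta_\ell}\ln q}{B}\Big)\epsilon(f).$$

Choose $q\asymp L$ with $cq^{-s}\le L^{-s}$, and take $B:=1+2cq^{\beta_\ell}(\ln q)/\kappa$. For $\kappa\ge2c$ we obtain (1.1), and Proposition 4.2 gives the stated count. □

## 5 Constructing the Measurements

Both constructions are random. A *test* is a random list of functionals, and $v$ *passes* it if $|\lambda(v)|\le1$ for every $\lambda$ in the list. We go from a single $v$ to a whole subspace by counting vertices, as is done for random convex programs in [5].

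**Lemma 5.1** *Let $V$ be a normed space of dimension at most $d$, and let $R>0$. Suppose that a test has $b$ functionals, and that each $v$ with $\|v\|_V>R$ passes it with probability at most $\omega\le1/2$. Take*

$$k\ge40d\,\frac{\ln(b/\omega)}{\ln(1/\omega)}$$

*independent tests, and let $\Phi$ be their union. With probability at least $1-\omega^{k/2}$, we have $\|v\|_V\le R|\Phi v|_\infty$ for all $v\in V$.*

*Proof* We may assume that $\dim V=d\ge1$. Fix a parallelepiped containing the ball of radius $2R$. Its points that pass all the tests form a polytope defined by $2kb+2d$ inequalities. If the conclusion fails, then by scaling this polytope has a point, and hence a vertex, of norm greater than $R$.

A vertex is the unique solution of $d$ of the boundary equations. These involve at most $d$ tests, and their solution is independent of the other tests. The failure probability is therefore at most

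$$\binom{2kb+2d}{d}\omega^{k-d}\le(4exb/\omega)^d\,\omega^k,\qquad x:=k/d.$$

Since $x\ge40$, we have $\ln(4ex)\le\frac x4\ln2$. Also $\ln(b/\omega)\le\frac x4\ln(1/\omega)$. The bound is thus at most $\omega^{k/2}$. □

### 5.1 Measurements for the Uniform Norm

The points below are those used in random linear constructions of covering arrays [8, 9]. Summing over random buckets is a standard sketching device [6].

*Proof of Proposition 4.1* By composing each coordinate with a surjection $\mathbb F_P\to F$, we may assume that $F=\mathbb F_P$. Put $M:=P^\ell$. Choose $a_j\in\mathbb F_P^\ell$ and $e_j\in\mathbb F_P$ uniformly and independently, and define

$$x(z):=(a_j\cdot z+e_j)_{j=1}^N,\qquad z\in\mathbb F_P^\ell.$$

These points are uniform and pairwise independent. Take $b$ buckets with $n:=\lceil2M/b\rceil\le3M/b$ slots each, and place the $M$ indices $z$ in distinct slots at random. The test consists of the $b$ functionals

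$$v\mapsto\frac1n\sum_{z\in\text{bucket}}v(x(z)).$$

Fix a nonzero $v\in V_{S,T}$, normalized so that $v(y)=\max|v|=1$ for some $y$.

*Step 1: With probability at least $1-3P^{-1/3}$, some $z_0$ has $|v(x(z_0))|\ge1/3$.*

The vectors $a_j$, $j\in S$, are linearly independent with probability at least $1-2/P$. In that case exactly one $z_0$ has $x(z_0)_S=y_S$. This settles the case $S=T$.

Otherwise, on the slice $x_{S\cap T}=y_{S\cap T}$, write $v=v_1(x_{S\setminus T})+v_2(x_{T\setminus S})$. Put $\gamma:=P^{-1/3}$. Choose numbers $t_i$ such that, for a uniform argument,

$$\Pr(v_i<t_i)\le\gamma\le\Pr(v_i\le t_i).$$

The three numbers $v_1(y)+t_2$, $t_1+v_2(y)$ and $-t_1-t_2$ add up to one, so one of them is at least $1/3$.

Suppose it is the first. Condition on $a_j,e_j$ for $j\in S$, with these $a_j$ linearly independent. Then $x(z_0)_{T\setminus S}$ is uniform, so $v(x(z_0))\ge1/3$ with conditional probability at least $1-\gamma$. The second case is symmetric.

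In the third case, $v\le-1/3$ on a set of density at least $P^{-(\ell-1)}\gamma^2$. The expected number of points $x(z)$ in this set is at least $P^{1/3}$. By pairwise independence and Chebyshev's inequality, the set is missed with probability at most $P^{-1/3}$.

*Step 2: Given such a $z_0$, some bucket sum has modulus at least $1/6$ with probability at least $1-3/b$.*

Place $z_0$ last. If all sums have modulus less than $1/6$ before it is placed, then its bucket has the required sum. Otherwise some bucket already has such a sum. That bucket receives $z_0$ with probability at most $n/M\le3/b$, because at least $M$ slots are free.

By homogeneity, any $v$ with $\max|v|>6n$ passes the test with probability at most

$$3P^{-1/3}+3/b\le6b^{-1/(3\ell)}\le b^{-1/(6\ell)}=:\omega\le1/6.$$

We have $\dim V_{S,T}\le2M$ and $\ln(b/\omega)/\ln(1/\omega)=6\ell+1$. So we can choose $k\asymp M+\ln N/\ln b$ such that Lemma 5.1 applies and $\omega^{k/2}<N^{-2\ell}$. Some outcome then works for all pairs $S,T$. It has $kb$ functionals, and $6n\le18M/b$. □

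### 5.2 Measurements for $L_p$

*Proof of Proposition 4.2* Let $I=I_1\times\dots\times I_\ell$ be a dyadic box of side $t$. Average, with equal weights, the point mass at $0$ and the uniform measures on $I_1,\dots,I_\ell$. Let $\nu_I$ be the $N$-fold product of this average.

As a subspace of $L_1(\nu_I)$, the space $V_{S,T}$ has dimension at most $2(\ell+1)^\ell\#I$. By selecting one of the $\ell+1$ components in each coordinate of $S\cup T$, we see that every trace $w$ of $v\in V_{S,T}$ satisfies

$$\langle w\rangle_I\le(\ell+1)^{2\ell}\|v\|_{L_1(\nu_I)}.\tag{5.1}$$

Put $b_I:=\lceil2\ell\log_2((\ell+1)t)\rceil\lesssim\ln(2\#I)$. For each $i=1,\dots,b_I$, the test for $I$ contains two independent functionals of the form

$$v\mapsto2^{-i}\sum_{j=1}^{2^i}\pm v(x^j),$$

with independent random signs and independent points $x^j$ of law $\nu_I$.

Suppose that $\|v\|_{L_1(\nu_I)}>b_I+1$. Let $H_i$ be the largest number with $\nu_I(|v|\ge H_i)\ge2^{-i}$. Every atom of the marginal of $\nu_I$ on $S\cup T$ has mass at least $2^{-b_I}$, so $H_{b_I}$ is the essential maximum of $|v|$. Hence

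$$\|v\|_{L_1(\nu_I)}\le\sum_{i=1}^{b_I}2^{-i}H_i+2^{-b_I}H_{b_I},$$

and some $i$ has $2^{-i}H_i>1$.

For this $i$, one of the $2^i$ points has $|v|\ge H_i$ with probability at least $1-1/e$. If so, the signed sum has modulus at least $H_i$ with probability at least $1/2$. Therefore $v$ passes the test with probability at most $((1+1/e)/2)^2<1/2$.

Put $n:=c(q^\ell\ln q+B\ln N)$. Take $k_I:=\lceil n|I|\rceil$ tests for each $I$, all independent. Each level of the tree has total measure one, so we use $O(n\ln^2q)$ functionals. Since $k_I\ge c\,\#I\ln q$, for large $c$ Lemma 5.1 applies with $\omega=1/2$, and also $2^{-k_I/4}\le q^{-\ell}/2$.

Fix $S,T$. Call $I$ good if its own tests $\Phi_I$ satisfy

$$\|v\|_{L_1(\nu_I)}\le(b_I+1)|\Phi_Iv|_\infty\qquad\text{for all }v\in V_{S,T}.$$

By (5.1), good boxes have the required property. The boxes are bad independently, with probabilities at most $2^{-k_I/2}$, and there are at most $2q^\ell$ boxes. Markov's inequality, applied to $2^{\sum_{I\,{\rm bad}}k_I/4}$, gives

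$$\Pr\Big(\sum_{I\ {\rm bad}}|I|\ge\frac1B\Big)\le2^{-n/(4B)}\prod_I\big(1+2^{-k_I/4}\big)\le e\,2^{-n/(4B)}.$$

For large $c$ this is less than $N^{-2\ell}$, so one outcome works for all pairs $S,T$. □
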